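# A SHORT PROOF OF LAST-ITERATE CONVERGENCE FOR RADIAL REGRET MATCHING IN MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Radial IREG-PRM$^+$ is a scale-invariant regret-matching algorithm with a radial exponent $\alpha\in(0,1/2]$. Its last iterate was recently shown to approach the equilibrium set of every two-player zero-sum matrix game, at rate $O(e^{-ct^{1-2\alpha}})$ for $\alpha<1/2$ and polynomially for $\alpha=1/2$. We give a short, self-contained proof of this theorem at full strength. We compare all future regret vectors with one equilibrium, rescaled to the size of the current predicted regret vectors. Expanding a square then shows that the regret vectors stay bounded after rescaling, and bounds all of their remaining movement. The proof needs no perspective potential, intermediate strategies, or second Lyapunov function, and no separate convergence argument for players whose regret stays zero. It also shows that the iterates converge to a single equilibrium at the same rate.

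## 1 INTRODUCTION

Regret matching (RM) (Hart & Mas-Colell, 2000) is a standard method for solving zero-sum games. It has no learning rate, and its play does not depend on the units of the payoffs. Its classical guarantees, however, concern averaged strategies, and the strategies actually played can fail to converge (Cai et al., 2025).

Anonymous (2026), henceforth the *source paper*, obtains a last-iterate rate while keeping scale invariance. Its algorithm, Radial IREG-PRM$^+$, combines the norm-preserving prediction of Zhang et al. (2026) with a slow expansion of the regret vector. The proof of its main result, Theorem 5.1, spans three appendices. It develops a perspective potential and compares it in both directions with the distance from auxiliary strategies to equilibrium. It then bounds the regret norms with a second Lyapunov function, and repeats the contraction argument for the case where one player never accumulates regret. This leads to the following question:

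> *Can the rate be read directly from the regret vectors, by one argument that covers every trajectory?*

We show that it can. Our contributions are as follows.

1. **One recursion for all trajectories.** A player whose regret stays zero behaves exactly like a player with a fixed nonzero regret vector. Substituting that vector removes the case analysis from the convergence proof.
2. **One regret inequality, used twice.** The increment of the regret vector dominates the instantaneous regret. Tested at an equilibrium, this known inequality gives descent. Tested at a best response, it bounds the gap of the played profile.
3. **A Euclidean comparison at a frozen scale.** A weighted squared distance to a fixed, rescaled equilibrium bounds the regret norms, the remaining movement, and the location of all later iterates together.
4. **Convergence to a point.** The same argument gives convergence to a single equilibrium at the stated rate, with no uniqueness assumption.

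## 2 RELATED WORKS

**Regret Matching Algorithms.** Zhang et al. (2026) introduce norm-preserving prediction and prove the norm monotonicity and regret domination on which this analysis rests. For their update with previous-utility prediction, Sullins & Kash (2026) prove that the regret norms are bounded and the current gap vanishes. Nguyen et al. (2026) prove convergence to a single equilibrium under alternation. Neither result gives a last-iterate rate. Li & Huang (2026a;b) obtain local linear rates under conditions on the limit, including a bound on its effective step size. These works use no radial expansion and add the correction before clipping, so they concern different dynamics. To our knowledge, the source paper contains the only earlier proof of the theorem considered here.

**Last-iterate Convergence in Matrix Games.** Like the source paper, we combine a descent inequality with an error bound, following Tseng (1995) and Wei et al. (2021). The error bound is a case of Hoffman (1952); see also Gilpin et al. (2012). Carrying the previous correction in the descent inequality is standard for optimistic methods (Popov, 1980; Wei et al., 2021). Euclidean analysis of RM$^+$ in regret space appears in Farina et al. (2021) and Cai et al. (2025), and deducing decay from a bound on a tail sum by its first term is a classical device. Our one-round estimates are versions of the source paper's Lemmas A.1, A.2 and C.3 and of a step in the proof of its Theorem B.1. We reprove all of them. Our contribution is the shorter route from these estimates to the theorem.

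## 3 PRELIMINARY

Let $\Delta_d$ be the probability simplex in $\mathbb R^d$, $\|\cdot\|$ the Euclidean norm, and $[\cdot]_+$ the positive part. Vector inequalities are coordinatewise. For nonzero $q\ge0$ and $p\in\Delta_d$, write
$$\mathcal N(q)=q/\|q\|_1,\qquad \mathcal C_p(v)=v-\langle v,p\rangle\mathbf 1 .$$
Players are indexed by $i\in\{x,y\}$. Omitting this index stacks the two players' vectors.

**Matrix Games with Gradient Feedback.** Fix $A\in\mathbb R^{m\times n}$, and put $L=\|A\|_{\rm op}$, $D=\max\{m,n\}$ and $Z=\Delta_m\times\Delta_n$. At a profile $z=(x,y)\in Z$, the utility vectors are $F(z)=(Ay,-A^\top x)$, and
$$\mathrm{Gap}(z)=\max_j(Ay)_j-\min_k(A^\top x)_k\ge0 .$$
The equilibrium set $Z^\star=\{z\in Z:\mathrm{Gap}(z)=0\}$ is compact and convex. It is nonempty by the minimax theorem, which is the only outside result we use. Since $\langle F(z),w\rangle=w_x^\top Ay-x^\top Aw_y=-\langle F(w),z\rangle$, every $z\in Z$ satisfies
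$$\langle F(z),z\rangle=0,\qquad \max_{w\in Z}\langle F(z),w\rangle=\mathrm{Gap}(z),\qquad \langle F(z),w\rangle\ge0\ \text{ for } w\in Z^\star. \tag{1}$$
The map $F$ is $L$-Lipschitz and $\|w\|\le\sqrt2$ on $Z$, so $\mathrm{Gap}$ is $\sqrt2L$-Lipschitz.

**Radial IREG-PRM$^+$ Algorithm.** In self-play, both players run Algorithm 1 with $u^t=F(z^t)$.

> **Algorithm 1** Radial IREG-PRM$^+$ (Anonymous, 2026), for player $i$
>
> **Input:** a full-support strategy $a_i$ (the anchor) and $\alpha\in(0,1/2]$. Set $R_i^1=u_i^0=0$.
>
> For $t=1,2,\dots$:
>
> 1. If $R_i^t\neq0$, set $m_i^t=u_i^{t-1}$ and $Q_i^t=[R_i^t+m_i^t-\gamma_i^t\mathbf 1]_+$, with $\gamma_i^t$ chosen so that $\|Q_i^t\|=\|R_i^t\|$. Play $z_i^t=\mathcal N(Q_i^t)$.
> 2. If $R_i^t=0$, set $m_i^t=Q_i^t=0$. Play $z_i^t=a_i$.
> 3. Observe $u_i^t$ and set $R_i^{t+1}=\big(\frac{t+1}{t}\big)^\alpha\big[Q_i^t+\mathcal C_{z_i^t}(u_i^t-m_i^t)\big]_+$.

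The shift $\gamma_i^t$ exists and is unique, because $\gamma\mapsto\|[R_i^t+m_i^t-\gamma\mathbf 1]_+\|$ is continuous and decreases strictly from $\infty$ until it reaches $0$. Rates are expressed through
$$\mathcal H_\alpha(t,s)=\int_s^t\xi^{-2\alpha}\,d\xi=\begin{cases}\dfrac{t^{1-2\alpha}-s^{1-2\alpha}}{1-2\alpha},&\alpha<1/2,\\[2mm] \log(t/s),&\alpha=1/2.\end{cases} \tag{2}$$

**Definition 3.1** (Activation). *Player $i$ activates at the first round with $R_i^t\ne0$, if there is one.*

The next lemma turns the radial expansion into a step size. It applies whether two, one or none of the players activate, and is proved in Appendix A.

**Lemma 3.2** (A common recursion). *There are $\eta>0$, an integer $T_\star\ge2$, vectors $r_i^t,q_i^t\ge0$ and scalars $\beta_i^t$ with the following property. Put $\eta_t=\eta t^{-\alpha}$. For both players and all $t\ge T_\star-1$, we have $16DL\eta_t\le1$ and*
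$$q_i^t=[r_i^t+\eta_tu_i^{t-1}-\beta_i^t\mathbf 1]_+,\qquad \|q_i^t\|=\|r_i^t\|\ge1,\qquad z_i^t=\mathcal N(q_i^t), \tag{3}$$
$$r_i^{t+1}=[q_i^t+e_i^t]_+,\qquad\text{where }\ e_i^t=\eta_t\,\mathcal C_{z_i^t}(u_i^t-u_i^{t-1}). \tag{4}$$

## 4 INSTANCE-SPECIFIC LAST-ITERATE CONVERGENCE

The first bound below is Theorem 5.1 of the source paper. The second is an additional conclusion.

**Theorem 4.1.** *Fix a matrix game, full-support anchors and $\alpha\in(0,1/2]$. There exist $C,T_\star,\mu>0$ and $z^\infty\in Z^\star$ such that the self-play iterates of Algorithm 1 satisfy, for all $t\ge T_\star$,*
$$\mathrm{Gap}(z^t)\le C\exp\Big[-\frac\mu2\mathcal H_\alpha(t,T_\star)\Big],\qquad \|z^t-z^\infty\|\le C\exp\Big[-\frac\mu2\mathcal H_\alpha(t,T_\star)\Big]. \tag{5}$$

As in the source paper's proof, the constants depend on the game, the anchors and $\alpha$. For $\alpha=1/2$ the bound is $C(T_\star/t)^{\mu/2}$, as in its Theorem C.6.

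We state three lemmas, proved in full in the appendices, and then deduce the theorem. From now on $t\ge T_\star$. Let $c_i^t=\|q_i^t\|_1\ge1$, so that $q_i^t=c_i^tz_i^t$. Define the prediction movement and the total movement at round $t$ by
$$\delta_t=\sum_i\frac{\|q_i^t-r_i^t\|^2}{2c_i^t},\qquad \zeta_t=\delta_t+\|e^{t-1}\|^2. \tag{6}$$
The first lemma says that the regret vector grows by at least the instantaneous regret plus $\delta_t$, and that the correction is small.

**Lemma 4.2** (One-round inequalities). *For every $w\in Z$,*
$$\langle r^{t+1}-r^t,w\rangle\ \ge\ \eta_t\langle F(z^t),w\rangle+\delta_t. \tag{7}$$
*Moreover,*
$$\|e^t\|^2\le\zeta_t/4. \tag{8}$$

We measure progress by what remains of the trajectory:
$$W_t=\rho_t^2+\sum_{s\ge t}\zeta_s,\qquad\text{where }\ \rho_t=\inf_{w\in Z^\star}\ \sup_{s\ge t}\|z^s-w\|. \tag{9}$$
By definition, $W_{t+1}\le W_t-\zeta_t$ and $\mathrm{dist}(z^t,Z^\star)\le\rho_t$. Only an upper bound on $W_t$ needs proof. It comes from comparing all later regret vectors with the fixed point $(c_x^tw_x,c_y^tw_y)$, where $w$ is the equilibrium nearest to $z^t$.

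**Lemma 4.3** (The current round bounds the future). *The number $M=\sup\{c_i^s: i\in\{x,y\},\ s\ge T_\star\}$ is finite, and*
$$W_t\le50D\big(2\zeta_t+M\,\mathrm{dist}(z^t,Z^\star)^2\big). \tag{10}$$

The last ingredient is the classical error bound.

**Lemma 4.4** (Error bound). *There is $\kappa>0$ such that $\kappa\,\mathrm{dist}(z,Z^\star)\le\mathrm{Gap}(z)$ for all $z\in Z$.*

*Proof of Theorem 4.1.* Maximize Eq. 7 over $w\in Z$ and use Eq. 1. Since $[\cdot]_+$ is nonexpansive, $\|r^{t+1}-q^t\|\le\|e^t\|$, and so
$$\eta_t\,\mathrm{Gap}(z^t)\le\sqrt2\,\|r^{t+1}-r^t\|\le\sqrt2\,\big(\|e^t\|+\|q^t-r^t\|\big).$$
We have $\|e^t\|^2\le\zeta_t/4$ and $\|q^t-r^t\|^2\le2M\zeta_t$. Squaring gives
$$\eta_t^2\,\mathrm{Gap}(z^t)^2\le(1+8M)\zeta_t\le9M\zeta_t.$$
Lemmas 4.3 and 4.4 now yield
$$W_t\le\frac{t^{2\alpha}}{\mu}\,\zeta_t,\qquad\text{where }\ \frac1\mu=50D\Big(2+\frac{9M^2}{\kappa^2\eta^2}\Big).$$
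Hence $W_{t+1}\le W_t-\zeta_t\le(1-\mu t^{-2\alpha})W_t$. Iterating,
$$\rho_t^2\le W_t\le W_{T_\star}\exp\Big[-\mu\sum_{s=T_\star}^{t-1}s^{-2\alpha}\Big]\le W_{T_\star}\exp\big[-\mu\mathcal H_\alpha(t,T_\star)\big]. \tag{11}$$
The right side tends to zero because $\alpha\le1/2$. Since $\|z^s-z^t\|\le2\rho_t$ for $s\ge t$ and $\mathrm{dist}(z^t,Z^\star)\le\rho_t$, the iterates converge to some $z^\infty\in Z^\star$, and $\|z^t-z^\infty\|\le2\rho_t$. Lipschitz continuity gives $\mathrm{Gap}(z^t)\le\sqrt2L\rho_t$. Thus Eq. 5 holds for any positive $C\ge\max\{2,\sqrt2L\}\sqrt{W_{T_\star}}$. □

The source paper's perspective potential is related to our comparison by the identity
$$\|r\|\|p\|-\langle r,p\rangle=\inf_{c>0}\frac{\|r-cp\|^2}{2c}.$$
That potential vanishes along a whole ray, so it does not bound the regret norm. We keep $c$ fixed instead, which leaves a quadratic with bounded sublevel sets. The table lists what each step replaces.

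| Task | Source paper | Present proof |
|---|---|---|
| Players that never activate | Separate convergence proofs (Appendix D) | A substitution in Lemma 3.2 |
| Descent and distance to equilibrium | Perspective calculus and angular estimates (Lemmas A.3–A.5, 5.2, C.2) | Expansion of a square (Eq. 15) and the triangle inequality |
| Bounded regret norms | A second Lyapunov function (Lemma C.4) | The same Eq. 15 |
| Gap in terms of movement | A residual bound at intermediate strategies (Lemma 5.3) | Eq. 7 at a best response |

## 5 CONCLUSIONS

The last-iterate rate of Radial IREG-PRM$^+$ follows from regret domination, one Euclidean comparison and the polyhedral error bound. The argument covers every activation pattern and every $\alpha\in(0,1/2]$, and it gives convergence to a single equilibrium. The radial expansion is used only to bring the step size below $1/(16DL)$. The constants remain instance-dependent, and the source paper's separate worst-case and bandit results are not addressed here.

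## A BASIC LEMMAS

**Lemma A.1** (Centering, normalization and clipping). *Let $d\le D$, $p\in\Delta_d$ and $v\in\mathbb R^d$, and let $q,q'\in\mathbb R^d_+$ be nonzero. Then*
$$\|\mathcal C_p(v)\|\le2\sqrt D\,\|v\|,\qquad \|\mathcal N(q)-\mathcal N(q')\|\le\frac{2\sqrt D\,\|q-q'\|}{\max\{\|q\|_1,\|q'\|_1\}}. \tag{12}$$
*If $e=\mathcal C_{\mathcal N(q)}(v)$ and $h=[q+e]_+$, then*
$$\|h-q\|\le\|e\|,\qquad \|q\|^2\le\|h\|^2\le\|q\|^2+\|e\|^2. \tag{13}$$

*Proof.* Probability vectors have norm at most $1$, and $\|\mathbf 1\|\le\sqrt D$. Cauchy–Schwarz therefore gives the first bound in Eq. 12. For the second, assume by symmetry that $\|q\|_1\ge\|q'\|_1$, and argue in the same way from
$$\|q\|_1\big(\mathcal N(q)-\mathcal N(q')\big)=(q-q')-\langle q-q',\mathbf 1\rangle\,\mathcal N(q').$$
The upper bounds in Eq. 13 hold because $[\cdot]_+$ is nonexpansive and $\langle e,q\rangle=0$. The lower bound follows from $\|h\|\|q\|\ge\langle h,q\rangle\ge\langle q+e,q\rangle=\|q\|^2$. □

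*Proof of Lemma 3.2.* Once player $i$ activates, $t^{-\alpha}\|R_i^t\|$ is positive and nondecreasing by Eq. 13. Choose $\eta>0$ so that $\eta_t\|R_i^t\|\ge1$ from activation onward, for each player that activates. For such a player, set
$$(r_i^t,q_i^t,\beta_i^t)=\eta_t\,(R_i^t,Q_i^t,\gamma_i^t).$$
Eqs. 3–4 then hold from activation onward, because $\eta_{t+1}\big(\frac{t+1}t\big)^\alpha=\eta_t$.

If player $i$ never activates, then $z_i^t=a_i$ and $u_i^t\le\langle u_i^t,a_i\rangle\mathbf 1$ in every round. Since $a_i$ has full support, equality holds in every coordinate, so $e_i^t=0$. Eqs. 3–4 therefore hold with
$$r_i^t=q_i^t=a_i/\|a_i\|,\qquad \beta_i^t=\eta_t\langle u_i^{t-1},a_i\rangle .$$

Finally, choose $T_\star\ge2$ so that every activation has occurred by round $T_\star-1$ and $16DL\eta_{T_\star-1}\le1$. This is possible because $\alpha>0$. □

*Proof of Lemma 4.4.* We use the standard vertex argument. The gap is the maximum of the finitely many linear functions $(Ay)_j-(A^\top x)_k$. Hence $Z$ is a finite union of polytopes on each of which the gap is linear. Since the gap is positive outside $Z^\star$, some $\kappa>0$ satisfies the claimed inequality at all vertices of these polytopes. As $Z^\star$ is convex, the function $\kappa\,\mathrm{dist}(\cdot,Z^\star)-\mathrm{Gap}$ is convex on each polytope. It is nonpositive at the vertices, and thus on the whole polytope. □

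## B THE ONE-ROUND INEQUALITIES AND THE FROZEN-SCALE COMPARISON

*Proof of Lemma 4.2.* Fix $i$ and let $v=\eta_tu_i^{t-1}-\beta_i^t\mathbf 1$. By Eq. 3, $q_i^t-r_i^t\ge v$, with equality on the support of $z_i^t$. Together with $\|q_i^t\|=\|r_i^t\|$, this gives
$$\langle v,z_i^t\rangle=\frac{\langle q_i^t-r_i^t,q_i^t\rangle}{c_i^t}=\frac{\|q_i^t-r_i^t\|^2}{2c_i^t}.$$
Centering annihilates $\mathbf 1$, so Eq. 4 gives $r_i^{t+1}-q_i^t\ge e_i^t=\eta_t\mathcal C_{z_i^t}(u_i^t)-\mathcal C_{z_i^t}(v)$. Adding the two vector inequalities,
$$r_i^{t+1}-r_i^t\ \ge\ \eta_t\,\mathcal C_{z_i^t}(u_i^t)+\langle v,z_i^t\rangle\mathbf 1 .$$
Take the inner product with $w_i$ and sum over $i$. The right side becomes $\eta_t\langle F(z^t),w-z^t\rangle+\delta_t$, and Eq. 7 follows from Eq. 1.

For Eq. 8, Eq. 13 gives $\|q_i^t-q_i^{t-1}\|\le\|q_i^t-r_i^t\|+\|e_i^{t-1}\|$. By Eq. 12 and $c_i^t\ge1$,
$$\|z^t-z^{t-1}\|^2\le8D\sum_i\frac{\|q_i^t-r_i^t\|^2+\|e_i^{t-1}\|^2}{(c_i^t)^2}\le16D\zeta_t .$$
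The centering bound and $16DL\eta_t\le1$ then give
$$\|e^t\|^2\le4DL^2\eta_t^2\,\|z^t-z^{t-1}\|^2\le(8DL\eta_t)^2\zeta_t\le\zeta_t/4. \qquad\square$$

*Proof of Lemma 4.3.* Fix $t\ge T_\star$, and let $w\in Z^\star$ be nearest to $z^t$. Keeping $w$ and the scales $c_i^t$ fixed, define for $s\ge t$
$$V_s=\sum_i\frac{\|r_i^s-c_i^tw_i\|^2}{2c_i^t}+\|e^{s-1}\|^2. \tag{14}$$
Expanding the squares gives
$$\begin{aligned}V_{s+1}-V_s&=\sum_i\frac{\|r_i^{s+1}\|^2-\|r_i^s\|^2}{2c_i^t}-\langle r^{s+1}-r^s,w\rangle+\|e^s\|^2-\|e^{s-1}\|^2\\ &\le\tfrac32\|e^s\|^2-\zeta_s\ \le\ -\tfrac12\zeta_s .\end{aligned} \tag{15}$$
Here the sum is at most $\frac12\|e^s\|^2$, by Eq. 13, $\|q_i^s\|=\|r_i^s\|$ and $c_i^t\ge1$. The inner product is at least $\delta_s$, by Eqs. 7 and 1. The last step is Eq. 8. Since $V_s\ge0$, it follows that
$$V_s\le V_t\quad\text{for all }s\ge t,\qquad \sum_{s\ge t}\zeta_s\le2V_t. \tag{16}$$

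Taking $t=T_\star$ in Eq. 16 shows that the sequence $r^s$ is bounded. Since $c_i^s\le\sqrt D\,\|r_i^s\|$, we obtain $M<\infty$.

For general $t$, apply Eq. 12 to $q_i^s$ and $c_i^tw_i$, and then use Eq. 16:
$$\|z^s-w\|^2\le8D\sum_i\frac{\|q_i^s-r_i^s\|^2+\|r_i^s-c_i^tw_i\|^2}{\max\{c_i^s,c_i^t\}^2}\le16D(\zeta_s+V_s)\le48D\,V_t .$$
Thus $W_t\le48DV_t+2V_t\le50DV_t$. Finally, $r_i^t-c_i^tw_i=(r_i^t-q_i^t)+c_i^t(z_i^t-w_i)$, so
$$V_t\le2\delta_t+M\|z^t-w\|^2+\|e^{t-1}\|^2\le2\zeta_t+M\,\mathrm{dist}(z^t,Z^\star)^2 .$$
This proves Eq. 10. □
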